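# The number of locally zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggar and Shames characterised the response graphs of two-player zero-sum and potential games, and showed that they contain no Coordination and no Matching Pennies subgame respectively. We determine how close such local tests can come to a characterisation. Of the generic $n\times n$ response graphs, $(\Theta(n))^{n^2}$ belong to zero-sum games. We prove that, for each fixed $k\ge2$, the number in which every $k\times k$ subgame has a zero-sum response graph is $(\Theta(n^{2k/(2k-1)}))^{n^2}$. The same holds for potential games. In particular, there are $(\Theta(n^{4/3}))^{n^2}$ graphs without Coordination, and almost all of them have a $3\times3$ subgame whose graph is not zero-sum. For $k=o(\log n)$, there are graphs which pass every $k\times k$ test but force the sum of the payoff matrices to have rank $n-o(n)$. Finally, for a fixed number $N$ of players with $n$ strategies each, the number of generic graphs without Matching Pennies is $n^{(\alpha_N+o(1))n^N}$, where $\alpha_N=\max\{(N+2)/3,\,N/2\}$.

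## 1 Introduction

Large games can often be understood through their smallest subgames. Shapley showed that a zero-sum game has a saddle point if all its $2\times2$ subgames do [1]. Monderer and Shapley showed that a game has an exact potential if all its $2\times2$ subgames do [2]. For two-player game forms, freedom from improvement cycles under all preferences is also decided by the $2\times2$ subforms [3, 4].

Biggar and Shames [5] found results of this kind for the *response graph*, which records the direction of each player's unilateral preferences and nothing else. For generic two-player games, forbidding the $2\times2$ Coordination graph (CO) forces a unique sink component. Forbidding Matching Pennies (MP) as well forces dominance-solvability. They also characterised the *preference-potential* and *preference-zero-sum* games, meaning those with the graph of a potential or a zero-sum game. The first are acyclic, and the second become acyclic when one player's preferences are reversed.

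These characterisations involve cycles of every length. The corresponding $2\times2$ conditions are the absence of MP and the absence of CO, and $3\times3$ examples in [5] show that neither is sufficient. Such examples could still be rare. They could also disappear once somewhat larger subgames are inspected, or be small modifications of games that are potential or zero-sum.

An example suggests otherwise. Consider Shapley's game [1]:

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 0, 0 | 1, 2 | 2, 1 |
| **2** | 2, 1 | 0, 0 | 1, 2 |
| **3** | 1, 2 | 2, 1 | 0, 0 |

Its off-diagonal profiles form an improvement cycle. We can see that it has no MP without comparing any two of these profiles. Both players agree that the diagonal is worse than the rest, so no cycle visits the diagonal, while every $2\times2$ subgame meets it. The players share a coarse ranking, and each level of that ranking is too sparse to hold a short cycle. Within a level they can disagree in any way they like.

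**Our aim is to measure how much of this disagreement a large game can hide.** We find that the amount is large, and that sparse levels account for it up to a constant factor per profile.

### 1.1 Contributions

Call a game *$k$-locally zero-sum* if all its $k\times k$ subgames are preference-zero-sum. Our main result (Theorems 3.3 and 4.3) gives the middle rows of the following table. The first and last rows are elementary.

| Generic $n\times n$ response graphs | Number |
|---|---|
| All | $(\Theta(n^2))^{n^2}$ |
| Without CO | $(\Theta(n^{4/3}))^{n^2}$ |
| $k$-locally zero-sum, $k$ fixed | $(\Theta(n^{1+1/(2k-1)}))^{n^2}$ |
| Preference-zero-sum | $(\Theta(n))^{n^2}$ |

Thus the uniqueness theorem of [5] covers far more graphs than the zero-sum ones, and their characterisation cannot be truncated at any fixed size. Almost every graph passing the test of size $k$ fails the test of size $k+1$ (Corollary 4.4).

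We then show that, for $k=o(\log n)$, a $k$-locally zero-sum graph can force the payoff sum to have nearly full rank and to be nonzero almost everywhere (Theorem 5.1). For the second conclusion, this range of $k$ is optimal up to a factor $\log\log n$ (Proposition 5.2). Lastly we count MP-free graphs with any fixed number of players, where the formula changes at four players (Theorem 5.3).

We know of no earlier estimates for these locally defined classes. Other properties of typical games, such as connectivity, are studied in [6]. The closest counting result we know is that of Campos, Collares and Mota [7], on orientations of random graphs with no directed cycle of a given length. Our upper bound uses hypergraph containers [8, 9], in the form given by Campos and Samotij [10]. It follows the strategy of finding well-distributed cycles that Morris and Saxton used to count $C_{2k}$-free graphs [11]. The lower bound uses Rosenfeld's counting argument [12, 13]. All proofs are in Appendix A.

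## 2 Preliminaries

Each player has strategy set $[n]=\{1,\dots,n\}$, and $\log$ has base 2. A *line* is a set of $n$ profiles obtained by fixing the strategies of all players but one. The *response graph* joins any two profiles on a line by an arc towards the profile preferred by the player who moves along that line. All games are *generic*, meaning that this player is never indifferent. A response graph is then the same thing as a choice of linear order on every line.

Unless we say otherwise there are two players, with payoff matrices $u_1,u_2$. Player 1 moves within columns and player 2 within rows, so there are $(n!)^{2n}$ graphs. We count labelled graphs. Passing to isomorphism classes loses a factor of at most $2(n!)^2$, which does not affect the table above.

The *reflection* of $(u_1,u_2)$ is $(u_1,-u_2)$. The graph MP is the directed 4-cycle on a $2\times2$ game, and CO is its reflection.

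**Theorem 2.1** ([5, Corollary 4.7], generic case). *A generic two-player game is preference-potential if and only if its response graph is acyclic. It is preference-zero-sum if and only if the response graph of its reflection is acyclic.*

**Definition 2.2.** For $2\le k\le n$, a graph is *$k$-locally zero-sum* (respectively *$k$-locally potential*) if each of its $k\times k$ subgames is preference-zero-sum (respectively preference-potential). Reflection is a bijection between the two classes. We write $Z_k(n)$ for their common size, and throughout we put
$$D=n^{1/(2k-1)}.$$

The 2-locally zero-sum graphs are those without CO. By [5, Theorem 4.10], they are exactly the graphs in which every subgame has a unique sink component.

We also use the standard fact that an acyclic orientation is determined by its out-degrees. Indeed, two orientations with equal out-degrees differ on a union of directed cycles. So there are at most $(2n)^z$ acyclic orientations of the subgraph induced by $z$ given profiles, and at most $(2n)^{n^2}$ preference-zero-sum graphs. There are at least $(n!)^n$, because a graph is acyclic whenever player 2 uses the same order in every row.

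## 3 Games from Colourings

We first generalise Shapley's example. A *colouring* assigns a number in $[m]$ to each profile. A graph *respects* the colouring if no arc leads to a smaller colour. Every directed cycle of such a graph is monochromatic.

**Lemma 3.1.** *Let $\mathcal A$ be a set of $m$-colourings of the profiles of an $N$-player game. The number of graphs respecting some member of $\mathcal A$ is at least*
$$|\mathcal A|\,\Big(\frac{n}{em}\Big)^{Nn^N}\,2^{-(n+m)n^{N-1}}.$$

We therefore want many colourings, using few colours, whose colour classes cannot hold a short cycle. The next lemma is a special case of the method of [12, 13]. We include its short proof.

**Lemma 3.2.** *Let $\mathcal F$ be a family of subsets of a finite set $\Omega$, each of size at least two. Suppose $\beta>0$ and*
$$m\ge\beta+\sum_{F\in\mathcal F:\,x\in F}\beta^{2-|F|}\qquad\text{for every }x\in\Omega.$$
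*Then at least $\beta^{|\Omega|}$ of the $m$-colourings of $\Omega$ leave no member of $\mathcal F$ monochromatic.*

About $n/D$ colours will suffice. Informally, each profile then has $n/D$ choices of colour and $D$ choices of position within that colour for each player, giving $nD$ choices in all.

**Theorem 3.3** (Lower bound). *For all $n\ge k\ge2$, we have $Z_k(n)\ge(nD/2000)^{n^2}$.*

## 4 The Number of Locally Zero-Sum Games

A locally potential graph need not come from a colouring, so the upper bound needs a different description.

A *point* is a triple $(x,a,b)$, where $x$ is a profile and $a,b\in[n]$ are candidate payoffs for players 1 and 2. A *labelling* is a set containing one point at each profile. A *forbidden cycle* is a set of $2k$ points, at distinct profiles of a $k\times k$ subgame, that can be ordered cyclically so that every step is of one of two kinds:

- it stays in a column and strictly increases $a$;
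- it stays in a row and strictly increases $b$.

A labelling is *good* if it contains no forbidden cycle. A graph is determined by its *rank labelling*, in which $a$ and $b$ are the ranks of $x$ in its column and its row. The rank labelling of a $k$-locally potential graph is good.

For a positive integer $w$, a *$w$-pair* consists of two points $(x,a,b)$ and $(x,a',b')$ at the same profile, with
$$a'\ge a+w,\qquad b\ge b'+w.$$
We call the first the *left* point and the second the *right* point. A $w$-pair is an opportunity to trade one player's payoff against the other's. Sets with no such opportunity are small.

**Lemma 4.1.** *A set $U$ of points at one profile containing no $w$-pair can be written as $U^1\cup U^2$, where $U^1$ has at most $w$ points for each value of $b$, and $U^2$ has at most $w$ points for each value of $a$. In particular, $|U|\le2nw$.*

The central step is to show that a large supply of pairs with $w\gg D$ creates forbidden cycles which are spread too evenly for good labellings to avoid. Put $\Lambda=4(2k)^{2k}$.

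**Lemma 4.2** (Reduction). *Let $n\ge k\ge2$ and $0<\varepsilon\le1/(32k^2)$. Let the real number $\tau$ and the integer $w_0$ satisfy*
$$\varepsilon^4\tau\ge2^{21}\Lambda\,n\log^6n,\qquad \varepsilon^3w_0\ge2^{16}\Lambda D.$$
*Let $V$ be a set of points with at most $\tau$ at each profile. Then to each good labelling $\lambda$ we can assign a set $S\subseteq\lambda\cap V$ with $|S|\le32k^2\varepsilon n^2$, and sets $X',X''\subseteq V$ that depend on $\lambda$ only through $S$, such that*
$$\lambda\cap V\subseteq X'\cup X'',\qquad |X'|\le\varepsilon n^2\tau,\qquad X''\text{ contains no }w_0\text{-pair}.$$

In other words, revealing the payoffs at a few profiles sharply restricts the payoffs at the others. Repeating this gives a bound that matches Theorem 3.3.

**Theorem 4.3** (Upper bound). *For each $k\ge2$ there is a constant $C_k$ such that, for all $n\ge k$,*
$$Z_k(n)\le(C_k\,nD)^{n^2}.$$
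*More generally, at most $C_k^{n^2}(nD)^{n^2-z}$ good labellings take prescribed values at $z$ prescribed profiles.*

The two bounds are close enough to describe typical graphs.

**Corollary 4.4.** *Fix $k\ge2$ and let $n\to\infty$. All but a vanishing fraction of the $k$-locally zero-sum $n\times n$ graphs have both of the following properties.*

1. *Some $(k+1)\times(k+1)$ subgame is not preference-zero-sum.*
2. *In every game with this graph, $u_1+u_2$ vanishes at only $O_k(n^2/\log n)$ profiles.*

For $k=2$, the behaviour seen in the $3\times3$ counterexamples of [5] is therefore typical of large graphs without CO.

Independent, identically distributed continuous payoffs produce a uniformly random graph. Such a game avoids CO with probability $n^{-(2/3+o(1))n^2}$, whereas it is preference-zero-sum with probability $n^{-(1+o(1))n^2}$.

## 5 Applications

A standard measure of distance from the zero-sum games is the rank of $u_1+u_2$, introduced by Kannan and Theobald [14]. Barman, Bhaskar, Echenique and Wierman showed that observed equilibria of subgames can force rank $\Omega(\sqrt n)$ [15]. We prescribe the whole graph, but also require that all its small subgames look zero-sum. The proof combines our construction with Warren's bound on sign patterns [16], used as Alon, Frankl and Rödl used it for sign-rank [17].

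**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $n\ge k\ge2$ and $h=Cn\sqrt{k/\log n}$. Then there is a $k$-locally zero-sum $n\times n$ graph such that, in every game with this graph, $u_1+u_2$ has rank at least $n-h$ and has at most $h^2$ zero entries.*

When $k=o(\log n)$, these graphs are asymptotically as far from zero-sum as possible on both measures. A theorem of Seymour [18] shows that the second conclusion cannot be extended much further.

**Proposition 5.2.** *For $n\ge4$, every $k$-locally zero-sum $n\times n$ graph belongs to a game in which $u_1+u_2$ has $O(n^2\log n\log\log n/k)$ nonzero entries. The implied constant is absolute.*

We finish with more players. The $2\times2$ test for an exact potential works for any number $N$ of players [2]. Its ordinal analogue asks that no two players face MP while the others are held fixed. By the arguments of Section 2, for fixed $N$ there are $n^{(N+o(1))n^N}$ graphs, of which $n^{(1+o(1))n^N}$ are acyclic.

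**Theorem 5.3.** *Fix $N\ge2$. As $n\to\infty$, the number of generic $N$-player response graphs with $n$ strategies per player and no MP subgame is*
$$n^{(\alpha_N+o(1))n^N},\qquad \alpha_N=\max\Big\{\frac{N+2}{3},\,\frac N2\Big\}.$$

The two terms come from two constructions. The first uses many colourings with about $n^{2/3}$ colours. The second uses a single algebraic colouring with about $n^{1/2}$ colours. Every player gains freedom from larger colour classes, so the second construction gives more graphs once $N>4$.

## 6 Conclusions

Small subgames control sink uniqueness and dominance-solvability [5], but they admit far more graphs than the zero-sum and potential ones. For two players and each fixed subgame size we have determined the excess up to a constant factor per profile. The best constants remain open, as does the count for larger subgames with more than two players. We also do not know whether tests of polylogarithmic size guarantee a realisation of rank $o(n)$.

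## A Proofs

We use four results from the literature.

**Containers** [10, Theorem A]. Let $\mathcal H$ be an $r$-uniform hypergraph on a finite set $V$, and let $0<p\le1/(8r^2)$. To every independent set $I$ one can assign sets $S\subseteq I\subseteq X\subseteq V$, where $|S|\le8r^2p|V|$ and $X$ depends only on $S$, with the following property. There is a family $\mathcal G$ of subsets of $X$, each of size at least two, such that every edge of $\mathcal H$ inside $X$ contains a member of $\mathcal G$, and $\sum_{L\in\mathcal G}p^{|L|}\le p|X|$.

**Sign patterns** [16]. If $q\ge v$, then $q$ real polynomials of degree at most $d$ in $v$ variables take at most $(4edq/v)^v$ sign patterns in $\{+,-\}^q$.

**Feedback sets** [18]. Suppose that every fractional packing of directed cycles in a digraph, with unit node capacities, has total weight at most $\nu$, where $\nu\ge4$. Then some set of $O(\nu\log\nu\log\log\nu)$ nodes meets every directed cycle.

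**Shearer's inequality** [19]. If $r\ge2$ and every two-coordinate projection of a set of $r$-tuples has size at most $t$, then the set has size at most $t^{r/2}$.

### Proof of Lemma 3.1

Suppose a line has $d_j$ profiles of colour $j$. The number of orders on it that respect the colouring is $\prod_jd_j!\ge n!/m^n\ge(n/(em))^n$. There are $Nn^{N-1}$ lines, and their orders can be chosen independently.

Conversely, a colouring respected by a given graph is non-decreasing along each of player 1's $n^{N-1}$ lines. So a graph respects at most $\binom{n+m-1}{n}^{n^{N-1}}\le2^{(n+m)n^{N-1}}$ colourings. Double counting gives the result. ∎

### Proof of Lemma 3.2

For $Y\subseteq\Omega$, call a colouring of $Y$ *proper* if no member of $\mathcal F$ inside $Y$ is monochromatic. Let $\pi(Y)$ count the proper colourings, so $\pi(\emptyset)=1$. We show by induction on $|Y|$ that $\pi(Y)\ge\beta\,\pi(Y-x)$ for every $x\in Y$.

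The proper colourings of $Y-x$ have $m\,\pi(Y-x)$ extensions to $Y$. In an improper extension, some $F$ with $x\in F\subseteq Y$ is monochromatic. Fix $y\in F-x$. The extension is determined by its restriction to $Y\setminus(F-y)$, and this restriction is proper. That set is obtained from $Y-x$ by deleting $|F|-2$ elements. By induction, $F$ therefore accounts for at most $\beta^{2-|F|}\pi(Y-x)$ extensions. Summing over $F$ leaves at least $\beta\,\pi(Y-x)$ proper ones. ∎

### Proof of Theorem 3.3

Regard profiles as edges of the complete bipartite graph on the rows and columns. A *circuit* is the edge set of a cycle in this graph.

Suppose a $k\times k$ subgame has a directed cycle, and take a shortest one. It is not a triangle, since three pairwise adjacent profiles lie on one line. It has no chord, since a chord in either direction would close a shorter directed cycle. Its moves therefore alternate between rows and columns and use no line twice, so it is a circuit of length at most $2k$. Consequently, if a colouring has no monochromatic circuit of length at most $2k$, every graph respecting it is $k$-locally potential.

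Each profile lies in at most $n^{2j-2}$ circuits of length $2j$. Take $\beta=2n/D$ and $m=\lfloor4n/D\rfloor\ge3n/D$. Since $D^{2k-2}=n/D$,
$$\sum_{j=2}^kn^{2j-2}\beta^{2-2j}=\sum_{j=2}^k(D/2)^{2j-2}\le\frac{n}{3D}.$$
Lemma 3.2 gives at least $(2n/D)^{n^2}$ suitable colourings. By Lemma 3.1 and $m\le4n$,
$$Z_k(n)\ge\Big(\frac{2n}{D}\Big)^{n^2}\Big(\frac{D}{4e}\Big)^{2n^2}2^{-5n^2}=\Big(\frac{nD}{256e^2}\Big)^{n^2},$$
and $256e^2<2000$. ∎

### Proof of Lemma 4.1

We omit the profile from the notation. Put $(a,b)\in U$ in $U^1$ if $U$ has no point $(a',b)$ with $a'\ge a+w$. Put it in $U^2$ if $U$ has no point $(a,b')$ with $b'\ge b+w$. These sets satisfy the stated bounds. If $(a,b)$ were in neither, the corresponding points $(a,b')$ and $(a',b)$ would form a $w$-pair. ∎

### Proof of Lemma 4.2

Apply the container theorem to the $2k$-uniform hypergraph of forbidden cycles in $V$, with $p=\varepsilon/\tau$. The set $\lambda\cap V$ is independent, and $p|V|\le\varepsilon n^2$. We obtain a set $S$ of the required size, a set $X\supseteq\lambda\cap V$, and a family $\mathcal G$ with
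$$\sum_{L\in\mathcal G}p^{|L|}\le\varepsilon n^2.\tag{1}$$

Consider the integers $i\ge0$ with $2^iw_0<n$, in decreasing order. At stage $i$, remove from what remains of $X$ a maximal collection of disjoint $2^iw_0$-pairs, making all choices by a fixed rule. Let $X'$ be the removed points and $X''$ the rest. Then $X''$ has no $w_0$-pair, and the set remaining just before stage $i$ has no $2^{i+1}w_0$-pair. (No $w$-pair exists at all when $w\ge n$.)

Suppose for a contradiction that $|X'|>\varepsilon n^2\tau$. We will construct a random forbidden cycle $R\subseteq X$ satisfying
$$\Pr(L\subseteq R)\le\frac{p^{|L|}}{2\varepsilon n^2}\qquad\text{whenever }|L|\ge2.\tag{2}$$
Since $R$ always contains a member of $\mathcal G$, (1) and (2) give $1\le1/2$.

*Step 1: choosing a scale.* More than $\varepsilon n^2\tau/2$ pairs were removed, and $\sum_{i\ge0}(i+1)^{-2}<2$. So some stage $i$ removed at least $8\gamma n^2\tau$ pairs, where
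$$\gamma=\frac{\varepsilon}{32(i+1)^2}.$$
Put $w=2^iw_0$. Since $i+1\le2\log n$ and $(i+1)^4\le2^{i+6}$, the hypotheses imply
$$\varepsilon\gamma^3\tau\ge\Lambda n,\qquad\varepsilon\gamma^2w\ge\Lambda D.\tag{3}$$

Take a pair removed at this stage, with left point $(x,a,b)$ and right point $(x,a',b')$. Let $P$ be the least multiple of $w$ with $P\ge a$, and let $Q$ be the greatest multiple of $w$ with $Q<b$. These *thresholds* satisfy
$$a\le P<a',\qquad b'\le Q<b.\tag{4}$$

At each profile, apply Lemma 4.1 with parameter $2w$ to the points remaining just before stage $i$. At least half of our pairs have their left point in a set $U^1$, or at least half have it in a set $U^2$. Keep those pairs. In the first case, since $Q<b\le Q+w$,
$$\text{at most }2w^2\text{ kept pairs have a given profile and a given }Q.\tag{5}$$
In the second case the same holds with $P$ in place of $Q$.

From now on we use only (4), (5), the disjointness of the pairs, and the fact that each profile has at most $\tau$ of them. Exchanging the players, and with them left and right, preserves (4). So we may assume the first case.

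*Step 2: a random walk.* Form a bipartite multigraph with *column vertices* $(c,P)$ and *row vertices* $(r,Q)$. We say that these lie *over* column $c$ and row $r$. A kept pair at profile $(r,c)$ with thresholds $P,Q$ becomes an edge joining $(c,P)$ to $(r,Q)$.

There are at most $2n^2/w$ vertices and at least $4\gamma n^2\tau$ edges. Repeatedly delete vertices of degree less than
$$\Delta=\gamma\tau w.$$
What remains has $E\ge2\gamma n^2\tau$ edges and minimum degree at least $\Delta$.

Choose a walk $v_0,e_1,v_1,\dots,e_{2k},v_{2k}$ in this multigraph as follows. The edge $e_1$ is uniform, $v_0$ is its column end, and each later edge is uniform among the edges at the current vertex. A given walk has probability
$$E^{-1}\prod_{j=1}^{2k-1}\deg(v_j)^{-1}.$$
Hence the distribution is invariant under reversal, every $e_j$ is uniform, and given $v_k$ the two ends are independent and identically distributed.

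Put $\eta=2w^2/\Delta=2w/(\gamma\tau)$. Conditionally on the past, each step after the first has these properties:

- **(a)** It uses a given edge with probability at most $1/\Delta$.
- **(b)** It ends over a given line with probability at most $\tau/\Delta=1/(\gamma w)$.
- **(c)** It ends at a given vertex with probability at most $\eta$.
- **(d)** If it starts at a row vertex, it ends over a given column with probability at most $\eta$.

For (b), the relevant edges all belong to one profile. For (c) and (d) they also share the threshold $Q$, so (5) applies.

Let $A$ be the event that $v_0$ and $v_{2k}$ lie over the same column. Conditioning on $v_k$ and applying Cauchy–Schwarz gives $\Pr(A)\ge1/n$.

Let $A^*$ be the event that $A$ holds and $v_0,\dots,v_{2k-1}$ lie over distinct lines. Apply (b) to the step that repeats a line, and (d) to the last step. This gives
$$\Pr(A\setminus A^*)\le\binom{2k}{2}\frac{\eta}{\gamma w}\le\frac{4k^2}{\gamma^2\tau}\le\frac1{2n},$$
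where the last inequality uses (3). Thus $\Pr(A^*)\ge1/(2n)$.

*Step 3: from walks to forbidden cycles.* Suppose $A^*$ holds, and let $x_j$ be the profile of $e_j$. The profiles $x_1,\dots,x_{2k}$ are distinct and occupy $k$ rows and $k$ columns. For odd $j$, the pairs $e_j,e_{j+1}$ share a row and a threshold $Q$. For even $j<2k$, they share a column and a threshold $P$. The pairs $e_{2k}$ and $e_1$ share a column, but the thresholds $P_{2k}$ and $P_0$ of $v_{2k}$ and $v_0$ may differ.

If $P_{2k}\le P_0$, choose the right point of $e_j$ for odd $j$ and the left point for even $j$. By (4), each move $x_j\to x_{j+1}$ takes the mover's payoff from at most the shared threshold to above it. The move $x_{2k}\to x_1$ takes $a$ from at most $P_{2k}$ to above $P_0$. So the chosen points form a forbidden cycle.

If $P_{2k}>P_0$, choose the other point of every pair. The same inequalities give a forbidden cycle in the opposite direction.

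Let $R$ be the cycle obtained in this way from the walk conditioned on $A^*$.

*Step 4: proof of (2).* Let $|L|=\ell\ge2$. We may assume $\Pr(L\subseteq R)>0$, so $\ell\le2k$. As the pairs are disjoint, $L$ determines $\ell$ distinct edges which the walk must use. There are at most $(2k)^{2k}$ ways to assign positions to them. Fix one assignment, with set of positions $J$.

We claim that the probability that $A$ holds and the walk uses these edges in these positions is at most
$$\frac{\theta}{E\Delta^{\ell-1}},\qquad\text{where }\theta=\eta\text{ if }\ell<2k,\text{ and }\theta=1\text{ if }\ell=2k.$$

The earliest prescribed edge contributes $1/E$, and each later one contributes at most $1/\Delta$ by (a). When $\ell<2k$, an unprescribed step supplies the factor $\eta$:

- If $J$ is not an interval, take $j\in J$ with $j>\min J$ and $j-1\notin J$. Step $j-1$ must end at a specified vertex, so (c) applies.
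- If $J$ is an interval, we may assume by reversal that $2k\notin J$. The last step must end over the column of $v_0$, so (d) applies.

This proves the claim. Now use $\Pr(A^*)\ge1/(2n)$, $E\ge2\gamma n^2\tau$ and $p\Delta=\varepsilon\gamma w$ to obtain
$$\Pr(L\subseteq R)\le\frac{\Lambda n\theta}{2E\Delta^{\ell-1}}\le\frac{p^\ell}{\varepsilon n^2}\cdot\frac{\Lambda n\theta}{4\gamma(\varepsilon\gamma w)^{\ell-1}}.$$
By (3), $\varepsilon\gamma w\ge\Lambda D/\gamma\ge1$. If $\ell<2k$, the last factor is at most
$$\frac{\Lambda n\eta}{4\varepsilon\gamma^2w}=\frac{\Lambda n}{2\varepsilon\gamma^3\tau}\le\frac12.$$
If $\ell=2k$, then since $D^{2k-1}=n$ it is at most
$$\frac{\Lambda n}{4\gamma(\Lambda D/\gamma)^{2k-1}}\le\frac14.$$
This proves (2), and with it the lemma. ∎

### Proof of Theorem 4.3

For a set $T$ of points, call a profile *free* if $T$ has at least two points there. Let $f(T)$ be the number of free profiles, and let $\Phi(T)$ be the number of good labellings contained in $T$. Define
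$$g(K)=\max_T\frac{\Phi(T)}{(nD)^{f(T)}},$$
where $T$ ranges over the sets with at most $KnD$ points at each profile. The function $g$ is non-decreasing, and $g(K)\le K^{n^2}$ for $K\ge1$. It suffices to prove that $g(K)\le C_k^{n^2}$ for all $K$.

Let $K$ be at least a sufficiently large constant $K_0=K_0(k)$, and set
$$\tau=KnD,\qquad\varepsilon=K^{-1/5},\qquad w_0=\lfloor\varepsilon KD\rfloor.$$
Then $\varepsilon^4\tau=K^{1/5}nD$ and $\varepsilon^3w_0\ge K^{1/5}D/2$. The ratio $(\log^6n)/D$ is bounded in terms of $k$. So the hypotheses of Lemma 4.2 hold for all $n\ge k$.

Given $T$, apply that lemma to the set $V$ of its points at free profiles, and fix a set $S$ that arises. By Lemma 4.1,
$$|X'\cup X''|\le\varepsilon n^2\tau+2n^3w_0\le3\varepsilon n^2\tau.$$
So at most $6\varepsilon n^2$ profiles carry more than $\tau/2$ points of $X'\cup X''$. At each of them, split these points into three parts of size at most $\tau/2$, which is possible since $\tau\ge4$.

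The set $S$ also fixes the labelling at $|S|$ free profiles. The labellings assigned to $S$ are therefore covered by at most $3^{6\varepsilon n^2}$ sets $T'$, each with at most $\tau/2$ points per profile and with $f(T')\le f(T)-|S|$. Hence
$$\frac{\Phi(T)}{(nD)^{f(T)}}\le3^{6\varepsilon n^2}g(K/2)\sum_S(nD)^{-|S|}.$$
Since $|V|/(nD)\le Kn^2$,
$$\sum_S(nD)^{-|S|}\le\sum_{s\le32k^2\varepsilon n^2}\frac{(Kn^2)^s}{s!}\le(K/\varepsilon)^{32k^2\varepsilon n^2}e^{\varepsilon n^2}.$$
It follows that
$$g(K)\le g(K/2)\exp\!\big(O(k^2n^2K^{-1/5}\log K)\big),$$
with an absolute implied constant. The sum of $K^{-1/5}\log K$ over $K=2K_0,4K_0,\dots$ converges, and $g(K_0)\le K_0^{n^2}$. This gives the required bound on $g$. ∎

### Proof of Corollary 4.4

Theorems 3.3 and 4.3 give
$$\frac{Z_{k+1}(n)}{Z_k(n)}\le\big(2000\,C_{k+1}\,n^{-2/(4k^2-1)}\big)^{n^2}\longrightarrow0,$$
which proves the first part.

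For the second, suppose $u_1+u_2$ vanishes on a set $Y$ of $z$ profiles. In the reflected game both players receive $u_1$ on $Y$, so the subgraph induced by $Y$ is acyclic. There are at most $2^{n^2}$ choices of $Y$ and $(2n)^z$ choices of this subgraph. There are at most $4^{n^2}$ choices for the sets of ranks that $Y$ occupies in the $2n$ lines.

These data determine the rank labelling on $Y$. By Theorem 4.3, it has at most $C_k^{n^2}(nD)^{n^2-z}$ good completions. By Theorem 3.3, the fraction of graphs admitting such a set $Y$ is at most $2^{O_k(n^2)}D^{-z}$. This tends to zero when $z$ is a sufficiently large multiple of $n^2/\log n$. ∎

### Proof of Theorem 5.1

The statement is trivial if $h\ge n$. Taking $C\ge2$, we may therefore assume $D\ge4$. Put $s=\lfloor\sqrt D\rfloor\ge2$. Then $s^2>\sqrt D$, so $\log s\ge(\log n)/(8k)$.

Take one colouring from the proof of Theorem 3.3, and one graph respecting it. In every line, divide each colour class into *blocks* of $s$ consecutive profiles, leaving fewer than $s$ profiles of each colour unused. At most $ms\le4n/s$ profiles of each line are unused. The total size $W$ of all blocks therefore satisfies $2n^2(1-4/s)\le W\le2n^2$.

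Reorder each block arbitrarily, and then reflect. This gives a family of $k$-locally zero-sum graphs of size
$$(s!)^{W/s}\ge s^We^{-W}\ge e^{-5n^2}s^{2n^2},\tag{6}$$
where we used $s^{8/s}<e^3$. A member of the family is determined by the signs of at most $n^2s$ payoff differences, one for each two profiles in a common block.

Let $t$ be the least positive integer with $t^2\ln s\ge13n^2$. For a sufficiently large absolute constant $C$, we have $t\le h<n$. Call a game *bad* if $u_1+u_2$ has rank at most $n-t$ or has at least $t^2$ zero entries. The matrix $u_1+u_2$ of a bad game can be described in one of two ways:

- Choose $n-t$ rows spanning its row space. Specify their entries, and the coefficients expressing the other $t$ rows in terms of them.
- Choose $t^2$ zero entries, and specify the remaining entries.

Each description has $n^2-t^2$ real parameters, and there are at most $2^n+2^{n^2}$ discrete choices in total. Adding the entries of $u_1$ gives $v=2n^2-t^2$ parameters, in which all payoff differences are polynomials of degree at most two.

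We have $n^2\le v\le n^2s$. Apply Warren's bound, padding the list to $n^2s$ polynomials. The number of graphs in our family that belong to a bad game is at most
$$2^{n^2+1}(8es)^v<e^{8n^2}s^{2n^2-t^2}\le e^{-5n^2}s^{2n^2}.$$
By (6), some graph in the family belongs to no bad game. ∎

### Proof of Proposition 5.2

Every directed cycle of the reflected graph has more than $k$ nodes, since otherwise it would lie in a $k\times k$ subgame. So every fractional packing of cycles has weight at most $n^2/k$. By Seymour's theorem, deleting a set $F$ of $O(n^2\log n\log\log n/k)$ profiles makes the reflected graph acyclic.

Choose a function $\phi$ on the remaining profiles that strictly increases along the remaining arcs. Set $u_1=\phi$ and $u_2=-\phi$ there. Outside $F$, these payoffs agree with the original order on every line. Extend $u_1$ to $F$ one column at a time, and $u_2$ one row at a time, by inserting real numbers in the required order. ∎

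### Proof of Theorem 5.3

*Lower bounds.* If a colouring has no monochromatic $2\times2$ subgame, then every graph respecting it avoids MP.

Each profile lies in at most $\binom N2n^2$ such subgames. So Lemma 3.2 applies with $\beta=n^{2/3}$ and $m=\lceil N^2n^{2/3}\rceil$. Lemma 3.1 then gives at least $n^{(N+2)n^N/3}\,2^{-O(n^N)}$ graphs.

For the other bound we adapt the usual finite-field construction of $C_4$-free graphs. Choose a prime $q$ with $\sqrt n\le q\le4\sqrt n$. Identify the strategies of player $i$ with distinct elements $(y_i,z_i)$ of $\mathbb F_q^2$. Colour a profile by
$$\sum_iy_i+\sum_{i<j}z_iz_j,$$
ordering the $q$ colours arbitrarily.

The alternating sum of the colours over a $2\times2$ subgame of players $i$ and $j$ is $(z_i-z_i')(z_j-z_j')$. If the subgame is monochromatic, one factor vanishes, say $z_i=z_i'$. Equality of colours then forces $y_i=y_i'$, although the two strategies are distinct. So no such subgame is monochromatic, and Lemma 3.1 gives at least $n^{Nn^N/2}\,2^{-O(n^N)}$ graphs.

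*A two-player covering.* Let $n$ be large and $k=2$. Put
$$\varepsilon=(\log n)^{-2},\qquad w_0=\lceil n^{1/3}\log^7n\rceil,\qquad t=n\log^{15}n,\qquad d=w_0\log n.$$

Given a good labelling $\lambda$, start with $V$ equal to the set of all points and $\tau=n^2$. While $\tau\ge t$, Lemma 4.2 applies, and we perform the following round.

1. Record $S$, and set aside $X''$.
2. At most $2\varepsilon n^2$ profiles have more than $\tau/2$ points of $X'$. At each of them, split these points into three parts of size at most $\tau/2$. Keep and record the part containing the point of $\lambda$, or the first part if none contains it.
3. Let $V$ be what remains of $X'$, and halve $\tau$.

Every point of $\lambda$ either stays in $V$ or is set aside. There are at most $\log n$ rounds. Each has at most
$$(n^4+1)^{128\varepsilon n^2}\,3^{2\varepsilon n^2}=2^{O(n^2/\log n)}$$
outcomes, so there are $2^{O(n^2)}$ complete records.

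Apply Lemma 4.1 to the sets put aside. At each profile, a record then determines three subsets of $[n]^2$ whose union contains the value $(a,b)$ of $\lambda$:

- an *exceptional* set of size at most $t$, coming from the final $V$;
- a set allowing at most $d$ values of $a$ for each $b$;
- a set allowing at most $d$ values of $b$ for each $a$.

*The upper bound.* An $N$-player graph is determined by the vector $(a_1,\dots,a_N)$ at each profile, where $a_i$ is the rank of the profile on its line for player $i$. Suppose the graph avoids MP. For every two players and every choice of strategies for the others, specify the record of the resulting two-player rank labelling. Then, for every profile and every two players $i,j$, specify one of the three sets that contains $(a_i,a_j)$. There are $2^{O(n^N)}$ choices in total.

Fix these choices and a profile. Draw an arc $i\to j$ between players when the specified set is of the kind that allows at most $d$ values of $a_j$ for each $a_i$. Let $I$ be a minimal set of players from which every player is reachable, and put $r=|I|$.

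By minimality there is no arc inside $I$, so every two members of $I$ have an exceptional set. The vector $(a_i)_{i\in I}$ therefore has at most $n$ possible values if $r=1$, and at most $t^{r/2}$ if $r\ge2$, by Shearer's inequality. Following the arcs, each remaining coordinate has at most $d$ possible values.

Since $d\le\sqrt t$ for large $n$, the number of possible rank vectors at this profile is at most
$$\max\{nd^{N-1},\,t^{N/2}\}=n^{\alpha_N+o(1)}.$$
Multiplying over the $n^N$ profiles, and by the $2^{O(n^N)}$ earlier choices, completes the proof. ∎
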